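\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{Zero temperature dynamics of finite spherical spin glasses with power-law mixtures: quasi-polynomial trapping and the late time exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the noiseless gradient dynamics of a spherical mixed $p$-spin glass with a finite number $N$ of spins. The mixture is assumed to contain every large degree $p$, with amplitudes $c_p$ bounded below by a power of $1/(Np)$ and with $\sum_p p^4c_p$ at most polynomial in $N$. This covers any pure $p$-spin model plus a polynomially small quenched perturbation, but not the pure model itself. We prove that, from any initial condition independent of the disorder, the system is trapped by a nondegenerate local minimum after a mean time at most $\exp[(\log N)^{O(1)}]$. The averaged excess energy is bounded by $t^{-2+\eps}$ times a quasi-polynomial factor, and at each fixed $N$ it decays as $t^{-2+o(1)}$, in contrast with the law $t^{-3}$ of the quadratic model. The results persist when any deterministic potential with polynomially bounded $C^3$ norm is added.
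\end{abstract}

\section{Introduction and model}

The theory of aging in mean-field spin glasses sends the number of spins to infinity before the time. In that order of limits the dynamics obeys the Cugliandolo--Kurchan equations \cite{CK,BDG}. At low temperature, pure spherical models approach a threshold energy \cite{Sellke}, and in zero field Langevin dynamics finds no stable well in a time independent of $N$ \cite{HS}. A finite sample at zero temperature must nevertheless come to rest. One would like to know when this happens, and how the final state is approached.

Fyodorov, Perret and Schehr \cite{FPS} answered both questions for the spherical $2$-spin model; see also \cite{Barbier}. They found a crossover time of order $N^{2/3}$. Beyond it the response is stationary and the averaged excess energy decays as $N^{4/3}/t^3$. Their analysis rests on diagonalizing the couplings, and they asked what survives for $p>2$, where there are exponentially many minima \cite{ABC}. Finite samples have been simulated \cite{FFR}. On the rigorous side, Subag \cite{Subag} points out that bounding the time needed to reach a minimum requires control of the regions of shallow slope along the path.

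General results do not supply this control. The bound of \cite{DK} on the length of polynomial gradient lines is exponential in the dimension, and length does not bound time. On specially designed smooth landscapes, gradient descent from a random start does take exponential time \cite{Du}. Injecting noise gives approximate second order stationary points in polynomial time \cite{Jin}, but it changes the dynamics, and such points may be far from any minimum. We are not aware of a published subexponential bound on the trapping time of the noiseless flow in a spherical model with exponentially many minima. The nearest results in spirit concern discrete local search with randomly perturbed data \cite{ST}: single flips reach a local maximum cut in quasi-polynomial time on any graph \cite{ER}, and in polynomial time on the complete graph \cite{ABPW}.

We write the spins as $\sqrt N x_i$, with $x$ on the unit sphere $\Sp\subset\mathbb R^N$ and $N\ge3$. The energy per spin is
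\begin{equation}\label{model}
e(x)=U(x)+W(x),\qquad
W(x)=\frac1{\sqrt N}\sum_{p\ge1}c_p\sum_{i_1,\dots,i_p}J^{(p)}_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.
\end{equation}
The couplings $J$ are independent standard Gaussians, $c_p\ge0$, and $U$ is deterministic. The usual mixed models have $U=0$. Both $U$ and the $c_p$ may depend on $N$.

\medskip
\noindent\textbf{Assumption (A).} For a fixed integer $b\ge6$, the function $U$ is $C^3$ on the closed unit ball, its derivatives of orders $0$ to $3$ have operator norm at most $N^b$, and
\begin{equation}\label{A}
\sum_{p\ge1}p^4c_p\le N^b,\qquad c_p\ge(Np)^{-b}\quad\text{for all }p\ge b.
\end{equation}

Any fixed mixture with $c_p\asymp p^{-a}$, $a>5$, satisfies (A). So does any finite mixture after adding, say, $N^{-100}p^{-6}$ to each $c_p$. Such a perturbation changes neither the limiting free energy nor the limiting dynamics on bounded time intervals. Finite mixtures without the perturbation do not satisfy (A).

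With $\nabla$ and $\nabla^2$ the gradient and Hessian on the sphere, the zero temperature dynamics is
\begin{equation}\label{flow}
\dot x(t)=-\nabla e(x(t)).
\end{equation}
The couplings are frozen and there is no noise. The initial point is either fixed or independent of the couplings; a uniform initial point describes a quench from infinite temperature.

\section{Summary of main results}

Throughout, (A) is in force and $\eps\in(0,1)$. We write
\begin{equation}\label{AN}
A_N=\exp\big[C_\eps(\log N)^\kappa\big],
\end{equation}
where $\kappa$ depends only on $b$, and $C_\eps$ only on $b$ and $\eps$. Both are taken sufficiently large.

\begin{theorem}\label{T1}
For all $N\ge3$ and $t\ge1$, the following holds with probability at least $1-A_Nt^{-2+\eps}$. The flow \eqref{flow} converges to a local minimum $x_\infty$, the least eigenvalue $g$ of $\nabla^2e(x_\infty)$ is at least $1/t$, and
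\begin{equation}\label{trap}
|x(s)-x_\infty|\le t^{-10}\exp[-g(s-t)/2]\qquad\text{for all }s\ge t.
\end{equation}
\end{theorem}

Let $t_{\rm cross}$ be the infimum of the $t\ge1$ for which these conclusions hold. Denote the average over the disorder and the initial point by an overline or by $\E$. Integrating the tail in Theorem \ref{T1} gives
\[
\overline{t_{\rm cross}}\le\exp\big[C(\log N)^\kappa\big],\qquad C=C(b).
\]
The theorem also gives $\Prob(g<\lambda)\le A_N\lambda^{2-\eps}$ for the final gap. Since $U$ is arbitrary, it can be read as a smoothed analysis of the gradient flow itself.

We next consider the three observables of \cite{FPS}. The excess energy is $\Delta e(t)=e(x(t))-\lim_{s\to\infty}e(x(s))$, and the correlation is $C(t,t')=\langle x(t),x(t')\rangle$. The response is $R(t,t')=N^{-1}\sum_i\delta x_i(t)/\delta h_i(t')$ at $h=0$, where the tangential part of $h(t)$ is added to the right side of \eqref{flow}.

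\begin{theorem}\label{T2}
For all $N\ge3$ and $t\ge t'\ge1$,
\begin{equation}\label{upper}
\overline{\Delta e}(t)\le A_Nt^{-2+\eps},\qquad 1-\overline{C(t,t')}\le A_N(t')^{-2+\eps}.
\end{equation}
With probability at least $1-A_N(t')^{-2+\eps}$ the response is stationary, in the sense that
\begin{equation}\label{resp}
\sup_{t>t'}\Big|R(t,t')-\frac1N{\rm Tr}\exp\big[-(t-t')\nabla^2e(x_\infty)\big]\Big|\le\frac1{t'}.
\end{equation}
For each fixed $N$, $U$ and $(c_p)$ we have $\liminf_{t\to\infty}t^2\,\overline{\Delta e}(t)>0$, and hence
\begin{equation}\label{exponent}
\overline{\Delta e}(t)=t^{-2+o(1)},\qquad t\to\infty.
\end{equation}
\end{theorem}

Thus the final stationary regime of \cite{FPS} survives sample by sample, with the Hessian spectrum in place of the near-extreme eigenvalues. The exponent $3$ does not survive. The reason is the familiar bottleneck of a saddle-node bifurcation \cite{PM}. A sample at distance $\mu$ from the bifurcation is delayed by $\mu^{-1/2}$, so a fraction $t^{-2}$ of the samples is still waiting at time $t$. Related mechanisms appear in the study of soft modes \cite{GC} and of relaxation in structural glasses \cite{QPJ}. The lower bound is therefore elementary. The work lies in excluding every slower mechanism, with a prefactor that is not exponential in $N$.

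A union bound over the landscape would cost an exponential factor, so we examine only the part that the trajectory explores. The proof has three ingredients.

\begin{itemize}
\item Under (A), the energy near a point that the trajectory has not yet approached is still random, whatever the trajectory has done. This is a form of local nondeterminism \cite{Pitt}. We need it with constants polynomial in the dimension.
\item If the Hessian has $k$ soft modes, the nearby slow points lie close to a disc of dimension $k$. Having $m$ much softer modes at one of them imposes $m(m+1)/2$ conditions. So each change of scale reduces the number of soft modes from $k$ to about $\sqrt k$. After $O(\log\log N)$ changes it is bounded, which explains \eqref{AN}.
\item With boundedly many soft modes, a second moment estimate for the number of bottlenecks gives the exponent $2$.
\end{itemize}

The local estimates adapt the covering argument of the quantitative Sard theorem \cite{Yomdin} and the Schur complement method behind Wegner and Minami estimates \cite{APSSS}. Saddles are handled by a quantitative version of Smale's transversal perturbation \cite{Smale}.

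\section{Zero temperature dynamics}

By conditioning, we take $x(0)$ deterministic. We fix $t$ with
\begin{equation}\label{larget}
\log t\ge C'_\eps(\log N)^\kappa,
\end{equation}
where $C'_\eps$ is large. For smaller $t$ the upper bounds are trivial after enlarging $C_\eps$. Constants $C,c>0$ depend at most on $b$, and $o(1)$ refers to $t\to\infty$, uniformly in $N$. Distances are those of $\mathbb R^N$, and $B(y,r)$ is a closed ball in $\Sp$. Standard facts on Gaussian measures can be found in \cite{Bog}.

\subsection{Units, charts and deterministic estimates}

Put $L=N^b\log t$ and $H=e/L$. Until we return to the original units in Section \ref{s:time}, $x(\cdot)$ denotes the gradient flow of $H$. We call $|\nabla H(x(s))|$ its speed.

The chart at $a\in\Sp$ is $\iota(v)=v+\sqrt{1-|v|^2}\,a$, for $v\perp a$ and $|v|\le1/2$. Its coordinates are linear functions of $x$. We write $F=H\circ\iota$ and $M=D\iota(v)$. The singular values of $M$ are $1+O(|v|^2)$, and
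\begin{equation}\label{chart}
DF=M^T\nabla H,\qquad \|D^2F-M^T\nabla^2H\,M\|\le C|v||\nabla H|,\qquad \dot v=-(I-vv^T)DF.
\end{equation}

Let $\cG$ be the event that, in every chart, the derivatives of $F$ of orders $0$ to $3$ have norm at most $1$. By the Sudakov--Fernique inequality, the norm of $J^{(p)}$ as a multilinear form has mean at most $p\sqrt N$. Hence $\E\|W\|_{C^3}\le\sum_pp^4c_p\le N^b$, and Gaussian concentration gives
\begin{equation}\label{PG}
\Prob(\cG^c)\le2\exp(-c\log^2t).
\end{equation}
On $\cG$ the speed is at most $1$ and changes by a factor less than $3$ in unit time. The ordered eigenvalues and singular values of $\nabla^2H$ are $C$-Lipschitz.

Define the sets of nearly degenerate points by
\[
\cB(\eta,m)=\{y:\ |\nabla H(y)|\le\eta^2,\ \nabla^2H(y)\text{ has at least $m$ eigenvalues in }[-\eta,\eta]\}.
\]
Put $\cB(\eta)=\cB(\eta,1)$ and $u_0=\exp(-\log^2t)$. A time is \emph{$\eta$-fast} if the speed at that time is at least $\eta^2/20$.

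\begin{lemma}\label{Ldet}
On $\cG$, for $\eta$ below a small constant, the following hold.
\begin{enumerate}
\item[(a)] If all eigenvalues of $\nabla^2H(y)$ have modulus at least $\eta$, the total time spent in $B(y,\eta/2)$ at speed at least $u_0$ is at most $C\eta^{-1}\log^2t$.
\item[(b)] The total time spent in any ball of radius $\eta$ at speed in $[\eta^2/4,\eta^2]$ is at most $C/\eta$.
\item[(c)] At most $C\eta^{-4}$ of the intervals $[n,n+1]$, $n=0,1,\dots$, contain an $\eta$-fast time. If $s<s'$, $x(s)\notin\cB(\eta)$ and $|x(s')-x(s)|\ge\eta/2$, then $[s,s']$ contains an $\eta$-fast time.
\end{enumerate}
\end{lemma}

\begin{proof}
The energy decreases at a rate equal to the squared speed. In any chart the trapezoid rule gives
\begin{equation}\label{trapez}
|F(v)-F(v')|\le\tfrac12\big(|DF(v)|+|DF(v')|\big)|v-v'|+|v-v'|^3.
\end{equation}
In (b) the energies concerned therefore lie in an interval of length $C\eta^3$, which proves the claim. In (a), the chart at $y$ satisfies
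\begin{equation}\label{inj}
|DF(v)-DF(v')|\ge\tfrac12\eta|v-v'|\qquad\text{for }|v|,|v'|\le\eta/2.
\end{equation}
Two points of the ball with speed at most $2u$ are thus within $\min(\eta,Cu/\eta)$ of each other. By \eqref{trapez} their energies differ by at most $Cu^2/\eta$. So the time spent at speed in $[u,2u]$ is at most $C/\eta$. Summing over dyadic $u\in[u_0,1]$ proves (a).

A unit interval containing a fast time dissipates at least $c\eta^4$, and $|H|\le1$. This gives the first part of (c). For the second part, either $s$ is fast, or \eqref{inj} holds in the chart at $x(s)$. In the latter case apply it to $v'=0$ and to the first point of the path with $|v|=\eta/4$.
\end{proof}

\subsection{Disorder that the trajectory has not seen}

Let $\|\cdot\|_{\mathcal H}$ be the Cameron--Martin norm of the Gaussian field $W/L$ on $\Sp$. The next lemma is the main use of the lower bound in \eqref{A}. It is proved in Appendix \ref{app:cut}.

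\begin{lemma}\label{Lcut}
There is $D_0=D_0(b)\ge1$ with the following property. Let $0<\rho\le L^{-D_0}$, $r=\rho^{5/4}$ and $y\in\Sp$. There is a smooth $\chi_y:\Sp\to[0,1]$, equal to $1$ on $B(y,r)$ and supported in $B(y,\rho/4)$, such that $|\nabla\chi_y|\le1/r$ and
\[
\|\chi_yP\|_{\mathcal H}\le\Lambda:=\rho^{-D_0}.
\]
Here $P$ is any sum of at most $N$ products of three affine functions $\langle u,x\rangle+u'$ with $|u|,|u'|\le1$.
\end{lemma}

Let $\cV_y=\{\chi_yP:\deg P\le3\}$. We can write $H=H'+\Xi$, where $\Xi$ is a standard Gaussian vector of $(\cV_y,\|\cdot\|_{\mathcal H})$ and $H'$ is independent of $\Xi$. An event that is invariant under adding elements of $\cV_y$ is determined by $H'$. Because $\chi_y$ vanishes exactly outside a ball, the trajectory does not depend on $\Xi$ until it meets that ball, however unstable the flow may be.

Given $H'$, we may choose a subspace $\cV\subset\cV_y$ and also condition on the component of $\Xi$ orthogonal to $\cV$. Then $H$ ranges over an affine space $\mathcal A$ parallel to $\cV$. If $\psi_1,\dots,\psi_n\in\cV$ are linearly independent with norms at most $\Lambda$, every event $\mathcal E$ has conditional probability at most
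\begin{equation}\label{fresh}
\Lambda^n\sup_{f\in\mathcal A}{\rm Leb}\Big\{\alpha\in\mathbb R^n:\ f+\sum_l\alpha_l\psi_l\in\mathcal E\Big\}.
\end{equation}
To see this, condition on the component orthogonal to all $\psi_l$. The density of the coefficients is then at most the square root of the Gram determinant, which is at most $\Lambda^n$.

\subsection{Nearly degenerate points next to the trajectory}\label{s:local}

Fix a scale $\gamma\le L^{-D_0}$, and put $\rho=\gamma^2$ and $r=\rho^{5/4}$. Let $\tau_1=0$ and $a_1=x(0)$. Let $\tau_{i+1}$ be the first time at which the trajectory is at distance at least $\rho$ from all of $a_1,\dots,a_i$, and let $a_{i+1}=x(\tau_{i+1})$. Put $\Gamma_i=x([0,\tau_i])$. To treat the beginning of the path, fix also a point $a_0$ at distance $4\rho$ from $a_1$, and put $\tau_0=0$, $\Gamma_0=\{a_0\}$. When $\tau_i<\infty$, define
\[
\Omega_i=\{y:\ |y-a_i|\le6\rho,\ {\rm dist}(y,\Gamma_i)\ge\rho\}.
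\]
These unexplored regions cover the trajectory:
\begin{equation}\label{cover}
x(s)\in\bigcup_{i:\,\tau_i\le s}\Omega_i .
\end{equation}
Indeed, let $i\ge1$ be the least index with $|x(s)-a_i|\le2\rho$. Then $\tau_i\le s$. If $i=1$, then $x(s)\in\Omega_0$. Otherwise $\Gamma_i$ lies in the union of the balls $B(a_l,\rho)$, $1\le l<i$, and so $x(s)\in\Omega_i$.

Call the index $i$ \emph{$k$-regular} if three conditions hold: $\tau_i<\infty$; in the chart at $a_i$ the derivatives of $F$ of order at most $3$ have norm at most $1$ on $|v|\le8\rho$; and $\nabla^2H(a_i)$ has at most $k$ eigenvalues in $[-\gamma/2,\gamma/2]$. Since singular values are Lipschitz and $\rho\ll\gamma$,
\begin{equation}\label{regular}
\text{on $\cG$, $i$ is $k$-regular if some $y\in\Omega_i\setminus\cB(\gamma,k)$ has $|\nabla H(y)|\le\gamma^2$.}
\end{equation}
If $i$ is $k$-regular, let $X_i(\eta,m)$ be the largest size of an $\eta/8$-separated subset of $\Omega_i\cap\cB(\eta,m)$. Otherwise let it be $0$.

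An event $E\subset\{\tau_i<\infty\}$ is \emph{prior to $i$} if it is preserved when one adds to $H$ a smooth function supported in $B(a_i,8\rho)\setminus\Gamma_i$. Such an addition changes neither $\Gamma_i$, nor $a_i$, nor the derivatives of $H$ at $a_i$. In particular $\{\tau_i<\infty\}$ is prior to $i$.

\begin{proposition}\label{P}
There is $D=D(b)\ge2$ such that, for all $i\ge0$, $k,m\ge1$, $0<\eta\le\rho$ and $E$ prior to $i$,
\begin{align}
\E[X_i(\eta,m);E]&\le\gamma^{-Dk}(\eta\gamma^{-D})^{m(m+1)/2}\,\Prob(E),\label{first}\\
\E[X_i(\eta,1)^2]&\le\gamma^{-Dk}\,\eta^2\log(1/\eta).\label{second}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: location of the slow points.} Work in the chart at $a_i$, and let $A=D^2F(0)$. Let $Z$ be the spectral subspace of $A$ for $[-\gamma/2,\gamma/2]$, and $d=\dim Z$. We may suppose $d\le k$. Write $v=(z,w)\in Z\oplus Z^\perp$, and let $A_\perp$ be the restriction of $A$ to $Z^\perp$. If $i$ is $k$-regular, then
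\begin{equation}\label{stiff}
\|D\partial_wF(v)-(0,A_\perp)\|\le8\rho\quad\text{for }|v|\le8\rho,\qquad\|A_\perp^{-1}\|\le2/\gamma.
\end{equation}
Hence every point of this ball with $|\partial_wF|\le2\rho^2$ satisfies
\begin{equation}\label{disc}
|w+A_\perp^{-1}\partial_wF(0)|\le C\rho^2/\gamma=C\gamma^3\ll r.
\end{equation}
The set defined by \eqref{disc} and $|v|\le8\rho$ lies in a thin neighbourhood of a $d$-dimensional disc. Cover its image in $\Sp$ by at most $(C\rho/r)^d\le\gamma^{-k}$ balls of radius $r/4$. Choose their centres in a fixed countable dense set, by a rule depending only on $a_i$, $DF(0)$ and $A$. Discard the balls that miss $\Omega_i$. For each remaining centre $y$, the support of $\chi_y$ lies in $B(a_i,7\rho)\setminus\Gamma_i$.

\emph{Step 2: conditioning.} Fix a position in this list of balls and a point $y$. The event that $E$ holds and that the ball in this position has centre $y$ is invariant under adding elements of $\cV_y$. For different $y$ these events are disjoint. It therefore suffices to give bounds conditional on $H'$, uniformly on each such event.

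Now $H'$ determines $a_i$ and $Z$. Take $\cV=\{\chi_yP(z):\deg P\le3\}$ in \eqref{fresh}. All members of $\mathcal A$ have the same function $\partial_wF$ on $B(y,r)$. If $i$ is $k$-regular for none of them, there is nothing to count. Otherwise the consequences of \eqref{stiff} for $\partial_wF$ on $B(y,r/4)$ hold for all of them.

Identify $B(y,r/4)$ with its image in the chart. Let $\{z_j\}$ be a maximal $\eta/100$-separated subset of its projection on $Z$. It has at most $(C/\eta)^d$ elements. Define the cells
\[
Q_j=\{v\in B(y,r/4):\ |z-z_j|\le\eta/100,\ |\partial_wF(v)|\le2\eta^2\}.
\]
They are the same for all members of $\mathcal A$. Fix a point $v_j$ in each nonempty cell, and let $S_j=D^2F(v_j)$. For two points of one cell, \eqref{stiff} gives $\frac\gamma2|\Delta w|\le4\eta^2+8\rho|\Delta v|$, so $|\Delta w|\le C\gamma\eta$. Each cell thus has diameter less than $\eta/8$ on the sphere.

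Call $Q_j$ \emph{occupied} if $i$ is $k$-regular and $Q_j$ meets $\cB(\eta,m)$. Then $X_i(\eta,m)$ is at most the total number of occupied cells in all the balls.

Let $u$ be a unit vector with $|S_ju|\le3\eta$. Applying \eqref{stiff} to the $w$-component of $S_ju$ gives
\begin{equation}\label{soft}
|u_w|\le C\gamma\le\tfrac12\qquad\text{for every member of }\mathcal A.
\end{equation}
Suppose that $Q_j$ is occupied by a point $v$. By \eqref{chart}, $|DF(v)|\le2\eta^2$ and $S_j$ has $m$ eigenvalues in $[-3\eta,3\eta]$. In particular $m\le d$, by \eqref{soft}. Moreover $DF(v_j)=S_j(v_j-v)+O(\eta^2)$. Taking for $u$ an eigenvector with eigenvalue of least modulus, we obtain
\begin{equation}\label{slab}
|\partial_zF(v_j)|\le\eta,\qquad|\langle u_z,\partial_zF(v_j)\rangle|\le C\eta^2.
\end{equation}
Given $S_j$, this confines $\partial_zF(v_j)$ to a slab of volume at most $C^d\eta^{d+1}$.

\emph{Step 3: one cell.} Use orthonormal coordinates adapted to $Z\oplus Z^\perp$. Let the columns of $V$ be $m$ orthonormal eigenvectors of $S_j$ with eigenvalues in $[-3\eta,3\eta]$. By \eqref{soft}, the $d\times m$ block $V_Z$ has least singular value at least $1/2$. Choose a set $I$ of $m$ of its rows maximizing $|\det V_I|$. By Cramer's rule the entries of $V_ZV_I^{-1}$ have modulus at most $1$. Hence $\|V_I^{-1}\|\le2d$.

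The resolvent $G=(S_j-{\rm i}\eta)^{-1}$ satisfies ${\rm Im}\,G\succeq VV^T/(10\eta)$. Therefore ${\rm Im}\,G_{II}\succeq1/(40d^2\eta)$, and
\begin{equation}\label{schur}
\|(G_{II})^{-1}\|\le40d^2\eta.
\end{equation}
By the Schur complement formula, $(G_{II})^{-1}-(S_j)_{II}$ does not depend on the block $(S_j)_{II}$.

Fix $I$. Apply \eqref{fresh} to $\chi_y$ times the $m(m+1)/2$ quadratic monomials in the coordinates of $I$ and the $d$ linear monomials in $z$. By \eqref{schur}, each quadratic coefficient lies in an interval of length $Cd^2\eta$. Given these coefficients, the linear ones lie in a translate of the slab \eqref{slab}. Summing over the at most $d^m$ sets $I$ gives the conditional bound
\begin{equation}\label{onecell}
\Prob(Q_j\text{ occupied})\le(CN^3\Lambda\eta)^{m(m+1)/2}(C\Lambda)^d\eta^{d+1}.
\end{equation}
Now sum over cells and balls. Since $\Lambda=\gamma^{-2D_0}$ and $N,C\le1/\gamma$, this proves \eqref{first}.

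\emph{Step 4: two cells.} Let $m=1$ and $|z_j-z_{j'}|\ge\eta$. Write the $Z$-component of $v_{j'}-v_j$ as $\ell n$, with $|n|=1$ and $\ell\ge|z_j-z_{j'}|/2$. Let $\zeta$ be the $Z$-component of $v-v_j$. Apply \eqref{fresh} to $\chi_y$ times
\[
\langle n,\zeta\rangle\langle q,\zeta\rangle+\alpha|\zeta|^2+\beta\langle n,\zeta\rangle|\zeta|^2+\langle h,\zeta\rangle,
\]
where $q\in Z\cap n^\perp$, $\alpha,\beta\in\mathbb R$ and $h\in Z$. If both cells are occupied, these $2d+1$ parameters are constrained in turn.

\begin{itemize}
\item The part of $\partial_zF(v_{j'})-\partial_zF(v_j)$ orthogonal to $n$ changes by $\ell q$, whatever $\alpha,\beta,h$ are. By \eqref{slab}, $q$ lies in a ball of radius $2\eta/\ell$.
\item Given $q$, the matrix $S_j$ depends only on $\alpha$, with derivative $2\Pi_Z$, where $\Pi_Z$ projects on $Z$. Its ordered eigenvalues are nondecreasing. By \eqref{soft} they increase at rate at least $1$ while in $[-3\eta,3\eta]$. So $\alpha$ lies in a set of measure at most $6N\eta$.
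\item Given $q$ and $\alpha$, the matrix $S_{j'}$ depends only on $\beta$, with derivative $2\ell\Pi_Z+4\ell nn^T$. In the same way, $\beta$ lies in a set of measure at most $6N\eta/\ell$.
\item Given the other parameters, $h$ lies in a translate of the slab \eqref{slab}.
\end{itemize}

By Fubini's theorem, both cells are occupied with conditional probability at most
\[
C^dN^2\Lambda^{2d+1}(\eta/\ell)^d\,\eta^{d+2}.
\]
For fixed $j$, the sum of $(\eta/\ell)^d$ over these $j'$ is at most $C^d\log(1/\eta)$. There are at most $C^d$ other indices $j'$, and for them we use \eqref{onecell}. Sum over the at most $(C/\eta)^d$ indices $j$, and apply the Cauchy--Schwarz inequality to the sum over the at most $\gamma^{-k}$ balls. This proves \eqref{second}.
\end{proof}

\subsection{The number of soft modes}

Set
\[
K=\lceil10^4D/\eps\rceil,\qquad\gamma_0=t^{-40/K^2}.
\]
Let $\cG_1$ be the event that $\cG$ holds and $x([0,t])$ avoids $\cB(\gamma_0,K)$.

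\begin{lemma}\label{Lsoft}
$\Prob(\cG\setminus\cG_1)\le t^{-3}$.
\end{lemma}

\begin{proof}
Let $m_0=K$, $m_{j+1}=\lfloor m_j^2/8\rfloor$ and $\gamma_{j+1}=\gamma_j^{1/(2D)}$. Let $j_*$ be the first index with $m_{j_*}\ge N$. Since $m_j/16\ge2^{2^j}$, we have $j_*\le1+\log_2\log_2N$.

We need $\gamma_{j_*}\le L^{-D_0}$, that is,
\[
40K^{-2}\log t\ge(2D)^{j_*}D_0\,(b\log N+\log\log t).
\]
This follows from \eqref{larget} with $\kappa=1+\log_2(2D)$ and $C'_\eps$ large.

The set $\cB(\gamma_{j_*},m_{j_*})$ is empty, because the Hessian has only $N-1$ eigenvalues. On $\cG\setminus\cG_1$ there is therefore $j<j_*$ such that $x([0,t])$ meets $\cB(\gamma_j,m_j)$ and avoids $\cB(\gamma_{j+1},m_{j+1})$. Use Section \ref{s:local} with
\[
\gamma=\gamma_{j+1},\qquad k=m_{j+1},\qquad\eta=\gamma_j=\gamma^{2D},\qquad m=m_j.
\]
By \eqref{cover} and \eqref{regular}, $X_i(\eta,m)\ge1$ for some $i$ with $\tau_i\le t$. Since the speed is at most $1$, we have $i\le1+t/\rho$. By \eqref{first}, this has probability at most
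\[
3t\,\gamma^{-2}\gamma^{-Dm^2/8}\gamma^{Dm^2/2}\le3t\,\gamma^{Dm^2/4}=3t\,\gamma_j^{m_j^2/8}.
\]
As $m_{j+1}^2\ge2Dm_j^2$, the last expression is largest at $j=0$, where it equals $3t^{-4}$. Summing over $j<j_*$ finishes the proof.
\end{proof}

\subsection{The size of the explored region}

From now on the objects of Section \ref{s:local} are taken with $\gamma=\gamma_0$ and $k=K$. Put
\[
\eta_1=\gamma^{3DK}=t^{-120D/K},\qquad n_0=\lceil\eta_1^{-5}\rceil\le2t^{0.06\eps}.
\]

\begin{lemma}\label{Lsize}
$\Prob(\cG_1,\ \tau_{n_0+1}\le t)\le t^{-3}$.
\end{lemma}

\begin{proof}
Work on this event. If $1\le i\le n_0$ and $a_i\notin\cB(\eta_1)$, then $[\tau_i,\tau_{i+1}]$ contains an $\eta_1$-fast time, by Lemma \ref{Ldet}(c). These intervals have length at least $\rho$. By the same lemma there are at most $C\rho^{-1}\eta_1^{-4}\le n_0/2$ such indices.

So at least $n_0/2$ of the points $a_1,\dots,a_{n_0}$ lie in $\cB(\eta_1)$. They are $\rho$-separated, and at each of them the Hessian has fewer than $K$ eigenvalues in $[-\gamma,\gamma]$. The expansion leading to \eqref{disc} shows that those within $40\rho$ of a given one lie within $C\gamma^3\ll\rho$ of a disc of dimension at most $K$. There are therefore at most $C^K$ of those.

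We can thus select $\nu=\lceil n_0/(2C^K)\rceil$ of the points, more than $40\rho$ apart. By \eqref{cover} and \eqref{regular}, there are indices $0\le i_1<\dots<i_\nu\le n_0$ with $X_{i_l}(\eta_1,1)\ge1$ for all $l$, and with the points $a_{i_l}$ more than $28\rho$ apart.

Fix such a sequence of indices. Let $E_l$ be the event that $\tau_{i_l}<\infty$, that $a_{i_1},\dots,a_{i_l}$ are more than $28\rho$ apart, and that $X_{i_{l'}}(\eta_1,1)\ge1$ for all $l'<l$. The variable $X_{i_{l'}}$ is determined by $a_{i_{l'}}$, $\Gamma_{i_{l'}}$ and the values of $H$ within $9\rho$ of $a_{i_{l'}}$. Hence $E_l$ is prior to $i_l$. By \eqref{first},
\[
\Prob\big(E_l,\ X_{i_l}(\eta_1,1)\ge1\big)\le\gamma^{-DK-D}\eta_1\,\Prob(E_l)\le\gamma\,\Prob(E_l).
\]
By induction, each sequence has probability at most $\gamma^\nu$. The union over sequences has probability at most
\[
\binom{n_0+1}{\nu}\gamma^\nu\le(12C^K\gamma)^\nu\le2^{-\nu}\le t^{-3}.\qedhere
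\]
\end{proof}

\subsection{Saddle points}

\begin{lemma}\label{Lsaddle}
With probability at least $1-2t^{-3}$, the following does not occur: $\cG$ holds, and at some time $s\le t$ the speed is at most $u_0$, all eigenvalues of the Hessian have modulus at least $1/t$, and one of them is negative.
\end{lemma}

\begin{proof}
Put $u_1=t^{-4}$. Each component of $\nabla H(x(0))$ is Gaussian with standard deviation at least $c_b/(L\sqrt N)$. So the initial speed is below $u_1$ with probability at most $t^{-3}$. Suppose it is not, and that the event in the lemma occurs.

Let $n$ be the last integer time before $s$ with speed at least $u_1$. Then $n+1\le s$, and the speed is at most $3u_1$ on $[n,s]$. By \eqref{inj}, the path stays within $Ct^{-3}$ of $x(s)$ on this interval. Therefore the following event $\mathcal E_n$ occurs:
\begin{itemize}
\item $\cG$ holds and the speed $u$ at time $n$ lies in $[u_1,3u_1]$;
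\item $A=\nabla^2H(x(n))$ has a negative eigenvalue, and $\|A^{-1}\|\le2t$;
\item in the chart at $x(n)$, the flow reaches speed $u_0$ before leaving $|v|\le t^{-2}$.
\end{itemize}
It suffices to prove $\Prob(\mathcal E_n)\le t^C\sqrt{u_0}$. We count time from $n$.

\emph{A monotone quadratic form.} Let $\zeta_\pm$ be the components of $\zeta$ in the positive and negative spectral subspaces of $A$, and put $Q(\zeta)=|\zeta_-|^2-|\zeta_+|^2/100$. On $|v|\le t^{-2}$ the vector field in \eqref{chart} has derivative $-A+O(t^{-2})$. If $\zeta$ is a velocity, or the difference of two trajectories in this ball, then
\begin{equation}\label{cone}
\frac{d}{ds}Q(\zeta)\ge\Big(\frac1{100t}-\frac C{t^2}\Big)|\zeta|^2\ge0.
\end{equation}
On $\mathcal E_n$ this gives $Q(\dot v(0))\le Cu_0^2$, and so $|\dot v_-(0)|\le u/9$. Take a unit eigenvector of $A$ with negative eigenvalue, and let $q$ be its component orthogonal to $\dot v(0)$. Then $Q(q)\ge1/2$.

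\emph{A kick ahead of the trajectory.} Put $\theta=u_1^2$. In this proof only, use Lemma \ref{Lcut} with $\rho=u_1\theta$, so that $r=u_1^{15/4}$. Choose $y$ in the countable dense set within $r/10$ of $\iota(\theta\dot v(0)/2)$. On $\cG$,
\[
v(s)=s\dot v(0)+O(u_1\theta^2)\quad(0\le s\le\theta),\qquad F(0)-F(v(\theta))=(1+o(1))u^2\theta,
\]
while on the support of $\chi_y$ we have $\frac15u^2\theta\le F(0)-F\le\frac45u^2\theta$. Since the energy decreases, the whole trajectory meets this support only during $(0,\theta)$.

The event that $y$ is chosen and that the past avoids the support of $\chi_y$ is determined by $H'$. On this event $H'$ also determines $A$, $\dot v(0)$ and $q$. As in Step 2 above, we may condition and apply \eqref{fresh} to the single function $\psi=\chi_y\langle q,v\rangle$.

Suppose that $f+\alpha\psi$ and $f+\alpha'\psi$ both belong to $\mathcal E_n$. Let $v,v'$ be their trajectories. We have $D\psi=\chi_yq+\langle q,v\rangle D\chi_y$, and
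\[
\mathcal I:=\int_0^\theta\chi_y(v')\,ds\ge\frac{cr}{u_1}=cu_1^{11/4},\qquad
\int_0^\theta|\langle q,v'\rangle||D\chi_y(v')|\,ds\le\frac{Cu_1\theta^3}r=Cu_1^{13/4}.
\]
The vector fields are $C$-Lipschitz and $\theta=o(1)$. Gronwall's inequality gives $v'(\theta)-v(\theta)=(\alpha-\alpha')\mathcal I(q+o(1))$. Hence
\[
Q_0:=Q(v'(\theta)-v(\theta))\ge c(\alpha-\alpha')^2u_1^{11/2}.
\]

After time $\theta$ both paths avoid the support of $\psi$, so both are trajectories of $f+\alpha\psi$. For this function, $v\mapsto v-A^{-1}DF(v)$ is a contraction of the ball $|v|\le1/(4t)$. Its fixed point $v_*$ is a critical point with $|v_*|\le Ct^{-3}$. Each path is within $\delta=Ctu_0$ of $v_*$ when it reaches speed $u_0$.

Say that $v$ does so first; the other case is symmetric. At that time \eqref{cone} gives $Q(v'-v_*)\ge Q_0-C\delta$. By \eqref{cone} again, this remains true until $v'$ arrives, when $Q(v'-v_*)\le\delta^2$. Thus $Q_0\le C\delta$, and $|\alpha-\alpha'|\le t^C\sqrt{u_0}$. Since $\Lambda\le t^C$, the bound \eqref{fresh} completes the proof.
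\end{proof}

\subsection{The trapping time: proof of Theorem \ref{T1}}\label{s:time}

Let $Y(\eta)=\sum_{i=0}^{n_0}X_i(\eta,1)$, and consider the scales $\eta=2^{-l}\eta_1\ge1/t$, $l\ge0$. By \eqref{second} and the choice of $K$,
\[
\E\,Y(\eta)^2\le(n_0+1)^2\gamma^{-DK}\eta^2\log t\le t^{\eps/4}\eta^2.
\]
By Markov's inequality, outside an event of probability $Ct^{-2+3\eps/4}\log t$,
\begin{equation}\label{Y}
Y(\eta)<\eta\,t^{1-\eps/4}\qquad\text{at all these scales.}
\end{equation}
We also exclude the events bounded in \eqref{PG} and in Lemmas \ref{Lsoft}--\ref{Lsaddle}. The total excluded probability is at most $t^{-2+\eps}$.

By \eqref{cover} and \eqref{regular}, the set $x([0,t])\cap\cB(\eta)$ is covered by $Y(\eta)$ balls of radius $\eta/8$. At the smallest scale, \eqref{Y} forces $Y(\eta)=0$. In particular,
\begin{equation}\label{avoid}
x([0,t])\cap\cB(1/t)=\emptyset.
\end{equation}

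Suppose that the speed exceeds $u_0$ throughout $[0,t]$. At a point of $\cB(\eta)\setminus\cB(\eta/2)$, either the speed lies in $[\eta^2/4,\eta^2]$, or all Hessian eigenvalues have modulus above $\eta/2$. Apply Lemma \ref{Ldet}(b), and Lemma \ref{Ldet}(a) with parameter $\eta/2$, in each covering ball. The time spent in $\cB(\eta)\setminus\cB(\eta/2)$ is at most
\[
CY(\eta)\eta^{-1}\log^2t\le Ct^{1-\eps/4}\log^2t.
\]
Summing over scales, the time spent in $\cB(\eta_1)$ is $o(t)$.

Now put $T=C\eta_1^{-1}\log^2t$. By Lemma \ref{Ldet}(a,c), for every $s\le t-T$ with $x(s)\notin\cB(\eta_1)$, the interval $[s,s+T]$ contains an $\eta_1$-fast time. So the time spent outside $\cB(\eta_1)$ is at most $CT\eta_1^{-4}=o(t)$. The two times add up to $t$, a contradiction.

Hence the speed is at most $u_0$ at some $s_0\le t$. By \eqref{avoid} and Lemma \ref{Lsaddle}, $\nabla^2H(x(s_0))\succeq1/t$. As long as the least eigenvalue stays above $1/(2t)$, the speed decays at least at that rate. The further length travelled is then at most $2tu_0$, and the eigenvalues move by at most $Ctu_0\ll1/t$. By continuity this holds forever. The flow converges to a minimum with least eigenvalue $g_H\ge1/(2t)$, and
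\begin{equation}\label{final}
|x(s)-x_\infty|\le Ctu_0\exp[-g_H(s-s_0)/2],\qquad s\ge s_0.
\end{equation}
The flow of $e$ at time $s$ is the flow of $H$ at time $Ls$, and $g=Lg_H$. Since $L\ge2$, Theorem \ref{T1} follows.\hfill$\square$

\subsection{Energy, correlation and response: proof of Theorem \ref{T2}}

On the event just constructed, \eqref{trap} gives $\Delta e(t)\le CLt^{-10}$. On the rest of $\cG$ we use $\Delta e\le2L$. On $\cG^c$ we use \eqref{PG}, the Cauchy--Schwarz inequality and $\E\sup|e|^2\le CN^{2b}$. With $\eps/2$ in place of $\eps$, this gives the first bound in \eqref{upper}. The second follows from Theorem \ref{T1} at time $t'$, since $1-C(t,t')=\frac12|x(t)-x(t')|^2\le2$.

For the response, run the construction with $t'$ in place of $t$, and use the chart at $x_\infty$. In the units of $H$, the generator of the linearized flow differs from $-\nabla^2H(x_\infty)$ by at most $C|v(s)|$. By \eqref{final}, the integral of this difference over $[s_0,\infty)$ is at most $C(t')^2u_0$. Duhamel's formula and Gronwall's inequality bound the difference of the propagators by a quantity of the same order. Converting between the chart and $\mathbb R^N$ adds an error $Ct'u_0$. Taking the normalized trace proves \eqref{resp}.

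The lower bound is proved in Appendix \ref{app:low}. Together with \eqref{upper} for every $\eps$, it gives \eqref{exponent}.\hfill$\square$

\section{Conclusion}

For spherical mixtures satisfying (A), a finite sample at zero temperature stops aging after a mean time that is at most quasi-polynomial in $N$. It then relaxes inside a single nondegenerate well, with a stationary response. The disorder average decays with the exponent $2$, whatever the size, the mixture or the deterministic potential. In particular, an arbitrarily weak power-law tail destroys the exponent $3$ of the quadratic model.

Three questions remain open. First, we have not removed the lower bound on $c_p$. A finite mixture is a polynomial, so it cannot be modified near one point without being modified along the past trajectory. Second, we expect the true crossover time to be a power of $N$. Our bound loses a constant factor in the exponent at each of the $O(\log\log N)$ steps of Lemma \ref{Lsoft}. Third, the argument does not identify the final energy, which in the pure models is conjectured to be the threshold energy \cite{Subag}.

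\appendix

\section{Cutoff functions in the Cameron--Martin space}\label{app:cut}

We prove Lemma \ref{Lcut}. Let $\|\cdot\|_W=\|\cdot\|_{\mathcal H}/L$ be the Cameron--Martin norm of $W$. We first build an approximate cutoff of polynomial norm. Its errors are so small that they can be removed with a crude Sobolev bound.

\emph{An analytic cutoff.} Let
\[
\Phi(w)=\int_w^\infty\exp(-s-1/s)\,ds\Big/\int_0^\infty\exp(-s-1/s)\,ds.
\]
Integrating along rays shows that, for $|\arg w|\le\pi/3$,
\[
|\Phi(w)|\le C\exp(-|w|/2),\qquad|1-\Phi(w)|\le C\exp(-1/(2|w|)).
\]
Put $r_0=\rho^{9/8}$ and $\phi(q)=\Phi(w)$, where $w=\sqrt{1-q}/r_0$. For complex $q\ne1$ with $|q|\le1$, Cauchy's formula on the circle of radius $|1-q|/2$ about $q$ gives
\begin{equation}\label{cauchy}
\begin{split}
|\phi^{(j)}(q)|&\le Cj!\,2^j(r_0|w|)^{-2j}\exp(-|w|/3),\\
|(1-\phi)^{(j)}(q)|&\le Cj!\,2^j(r_0|w|)^{-2j}\exp(-1/(3|w|)).
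\end{split}
\end{equation}
In particular $|\phi^{(j)}|\le C_jr_0^{-2j}$ on the unit disc. The Taylor coefficients of $\phi$ at $0$ therefore satisfy $|\phi_p|\le C_jr_0^{-2j}(1+p)^{-j}$.

A product of $p\ge b$ linear forms of norm at most $1$ has $W$-norm at most $\sqrt N/c_p$, directly from \eqref{model}. If $p<b$, first multiply it by $|x|^{2b}$, which equals $1$ on $\Sp$ and has a coefficient tensor of norm $N^{b/2}$. By \eqref{A}, for $P$ as in the lemma,
\[
\|\langle x,y\rangle^pP\|_W\le CN^{2b+2}(1+p)^b.
\]
Taking $j=b+2$ and summing over $p$, we obtain
\begin{equation}\label{analytic}
\|\phi(\langle x,y\rangle)P\|_W\le CN^{2b+2}r_0^{-2b-4}.
\end{equation}

\emph{Making it exact.} Fix a smooth $\vartheta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\vartheta^{(j)}|\le(Cj)^{2j}$ for $j\ge1$. With $q=\langle x,y\rangle$, define $\chi_y=\phi+\omega$, where
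\[
\omega(q)=\vartheta\Big(\frac{1-q}{r^2}\Big)(1-\phi(q))-\Big[1-\vartheta\Big(\frac{64(1-q)}{\rho^2}\Big)\Big]\phi(q).
\]
Since $|x-y|^2=2(1-q)$, the function $\chi_y$ has the required values and support.

The first term of $\omega$ vanishes unless $w\le\sqrt2\rho^{1/8}$, and the second unless $w\ge\rho^{-1/8}/8$. Put $n=N+b$. Use \eqref{cauchy}, Leibniz's rule and $w^{-2j}\exp(-1/(6w))\le(12j)^{2j}$ to get
\begin{equation}\label{omega}
\max_{j\le2n}\sup_{[-1,1]}|\omega^{(j)}|\le(CN/\rho)^{CN}\exp(-c\rho^{-1/8}).
\end{equation}

By the Funk--Hecke formula, with the uniform probability measure on $\Sp$, the kernel $\langle x,x'\rangle^p$ acts on spherical harmonics of degree $l=p-2j$ with eigenvalue
\[
2^{-p}\binom pj\frac{(l+j)!\,\Gamma(N/2)}{\Gamma(N/2+l+j)}\ge2^{-p}\binom pj(p+1)^{-N}.
\]
All its other eigenvalues vanish. For given $l$ take $p=(l+2b)^2$. This has the parity of $l$, and $2^{-p}\binom pj\ge c/\sqrt p$. So the covariance operator of $W$ has, in degree $l$, an eigenvalue
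\[
\mu_l\ge cN^{-2b-1}(p+1)^{-N-2b-1}.
\]
If $f_l$ are the harmonic components of $f$, then $\|f\|_W^2=\sum_l\|f_l\|_2^2/\mu_l$. Hence
\[
\|f\|_W\le(CN)^{CN}\|(1-\Delta_\Sp)^nf\|_\infty.
\]
Expand $\Delta_\Sp=\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$ and use \eqref{omega}. This gives
\[
\|\omega P\|_W\le(CN/\rho)^{CN}\exp(-c\rho^{-1/8})\le1
\]
when $\rho\le N^{-D_0}$ and $D_0$ is large. Together with \eqref{analytic} and $N\le L\le1/\rho$, this proves the norm bound. Finally $|\nabla\chi_y|\le C/r_0\le1/r$.

\section{The lower bound on the excess energy}\label{app:low}

This is the standard saddle-node computation. The model is fixed, and constants may now depend on it. It suffices to treat a fixed $x(0)$, by Fatou's lemma.

In the chart at $x(0)$ write $v=(z,w)\in\mathbb R\times\mathbb R^{N-2}$, and let $F=e\circ\iota$. Fix a small $\ell$ and then $\delta\ll\ell^3$. On the box $|z|\le3\ell$, $|w|\le\ell$, consider
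\[
F_0(z,w)=\tfrac12|w|^2-\tfrac13(z-\ell)^3.
\]
All polynomials belong to the Cameron--Martin space, and they are dense in $C^3$ of the box. So $\|F-F_0\|_{C^3}<\delta$ with positive probability.

For such $F$, the function $f(z)=\min_wF(z,w)$ is $C^3$-close to $-(z-\ell)^3/3$. Thus $\varphi=-f'$ is uniformly convex. It has a minimum $\mu=O(\delta)$ at a point $z_*$ near $\ell$. Write $e=e'-\alpha z$, with $\alpha$ a nondegenerate Gaussian variable independent of $e'$. Changing $\alpha$ shifts $\mu$ by the same amount. Conditioning on $e'$ therefore shows that, for small $\nu$,
\begin{equation}\label{window}
\Prob\big(\|F-F_0\|_{C^3}\le C\delta,\ 0<\mu<\nu\big)\ge c\nu.
\end{equation}

On this event $\varphi(z)\asymp\mu+(z-z_*)^2$. Let $\sigma=|\partial_wF|$ along the flow. By \eqref{chart}, inside the box,
\[
\dot z=\varphi+O(\ell^2)(\varphi+\sigma),\qquad
\dot\sigma\le-\sigma+O(\ell^2)(\varphi+\sigma),\qquad
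\dot\varphi=O(\ell)\,\dot z.
\]
The inequality $\sigma\le\varphi$ holds initially, and these estimates preserve it. Hence $\varphi/2\le\dot z\le2\varphi$ and $|w|=O(\ell^2)$ until $z=2\ell$.

The time needed to reach $z_*$ is at least $\int_0^{z_*}dz/(2\varphi)\ge c\mu^{-1/2}$. Between $z_*$ and $2\ell$ the energy then falls by at least $c\ell^3$. Taking $\nu$ to be a small multiple of $t^{-2}$ in \eqref{window} gives $\overline{\Delta e}(t)\ge ct^{-2}$ for large $t$.

\end{document}
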